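# Size-Independent Optimality Bounds for Compositional Reinforcement Learning on Stochastic Networks with Bounded Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional reinforcement learning (RL) controls a network of $N$ stochastic systems by solving local games and multiplying their values. We show that this lower bound can approach the *centralized* optimum $p^*$ without the local games growing with $N$. We assume independent noises, a conjunction of local finite-horizon objectives, and bounded coupling: the log-likelihood ratios by which the other subsystems can change a subsystem's transition law have a bounded sum. The bound need not be small. Our main inequality bounds the total sensitivity of $\log p^*$ to local perturbations by $C\log(1/p^*)$, with $C$ independent of $N$. On every topology, it gives abstraction errors independent of $N$. On rings, lattices and bounded-degree trees, it shows that games on blocks of bounded size certify the probability $(p^*)^{1+\varepsilon}$. Given subsystem simulators, bounded in-degree and suitable quantizers, a model-free algorithm then learns an $\varepsilon$-optimal controller from $O(N^2\log N)$ samples, with all other parameters fixed. The constant $C$ is exponential in coupling times horizon, and we show that this is necessary. For Gaussian noise with bounded interaction terms, the worst-case block size and inverse model precision on a line are instead $\exp(\Theta(\sqrt{\log N}))$.

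## 1. Introduction

Buildings, road networks and power grids consist of many noisy components whose dynamics are only partly known. Their specifications typically require that *every* component behave correctly. A controller that sees the whole network is the natural benchmark, but tabulating it takes space exponential in the number $N$ of components. *We prove that, under bounded coupling and on common topologies, learning on pieces of bounded size suffices to match this benchmark within any given tolerance.*

Lavaei et al. [LPK+22] introduced compositional RL for this setting. Each subsystem is quantized and trained against an adversary who chooses its internal inputs. If the local games have values $v_i$ and abstraction errors at most $\varepsilon$, the network satisfies its objective with probability at least
$$\prod_{i=1}^N v_i-\tfrac12\big[(1+\varepsilon)^N-(1-\varepsilon)^N\big].\tag{1}$$
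Both terms deteriorate with $N$. The error term is at least $N\varepsilon$, so the local grids must be refined as the network grows. The product pays for a worst-case adversary $N$ times, and it is not compared with what any other controller could achieve. The authors describe this as a trade-off between scalability and conservatism, and note that the composed policy need not be optimal.

**Contributions.** Let $p^*$ be the optimal centralized satisfaction probability over horizon $T$. Items 1–4 assume that the coupling, measured in log-likelihood ratio, is at most $A$ (Assumption 2.3). They require no stability, convexity or smallness of $A$.

1. *Sensitivity.* Adversarial perturbations of size $\gamma_i\le\Gamma$ at the subsystems lower $\log p^*$ by at most $\sum_i c_i\gamma_i$, where $\sum_i c_i\le C(A,\Gamma,T)\log(1/p^*)$ (Theorem 3.2).
2. *Abstraction.* On every topology, an optimal policy of an abstraction with local relative accuracy $\gamma$ fails at most $1+O_{A,T}(\gamma)$ times as often as the true optimal policy (Theorem 3.4).
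3. *Completeness.* On rings, lattices and bounded-degree trees, the product of game values is at least $(p^*)^{1+\varepsilon}$ for blocks whose size is independent of $N$ (Theorem 3.7).
4. *Learning.* On these topologies, with bounded in-degree, subsystem simulators and quantizers of bounded size, minimax Q-learning finds a certified $\varepsilon$-optimal controller from $O(N^2\log N)$ samples (Theorem 4.1). The exponent $2$ is optimal.
5. *Limits.* Without a coupling bound, items 1–3 fail on a line. With it, the constant must be exponential in $AT$. For Gaussian noise and bounded interaction terms, it becomes $\exp(\Theta(\sqrt{\log N}))$ (Theorems 5.1 and 5.2).
6. *Long horizons.* For safety of scalar subsystems with log-concave noise and small gain, the bound is also independent of $T$ (Theorem 6.1). In the room network of [LPK+22] with Gaussian noise, the exact single-room max–min controllers fail at most $1.12$ times as often as the best centralized controller, for all $N$ and $T$.

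**Related Work.** The abstraction errors of [SAM17] and the simulation lemmas for factored Markov decision processes (MDPs) [KK99, OV14] add one term per component. They measure local accuracy additively, which is a weaker hypothesis than ours. Simulation functions [LSZ20] bound distances between trajectories under stability and small-gain conditions. Assume-guarantee RL [KPS+24] improves the product in (1) with contracts, but gives no optimality gap. Completeness of abstraction refinement is studied in [GL26] for monolithic systems.

Near-optimality of local controllers has mainly been studied for additive rewards or costs [QWL20, SLQ+22, ZM26, WCT26]. The closest of these works, [WCT26], partitions agents with independent dynamics and bounds the regret by a sum over cut pairs. Such bounds allow a loss of $\varepsilon$ per subsystem, which is uninformative for a joint probability once $N>1/\varepsilon$. Our loss is proportional to $\log(1/p^*)$ instead of $N$.

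Our main inequality is a controlled counterpart of the fact that a conjunction of short clauses has bounded total influence [Bop97]. Its proof uses a coupling in the spirit of disagreement percolation [BM94]. Averaging over shifted partitions is due to [HM85, Bak94]. The learning rule combines minimax Q-learning [Lit94] with phased updates [KS99].

## 2. Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\mu(h)=\int h\,d\mu$. For $p\in[0,1]$ and $\varepsilon\ge0$, we use
$$p^{1+\varepsilon}\ge p-\varepsilon/e,\qquad 1-p^{1+\varepsilon}\le(1+\varepsilon)(1-p).\tag{2}$$
Thus a guarantee of the form $(p^*)^{1+\varepsilon}$ controls both the additive loss and the ratio of failure probabilities.

### 2.1. Networks and Finite-Horizon Specifications

Subsystem $i$ evolves as
$$x_i(t+1)=f_i(x_i(t),u_i(t),w_i(t),\varsigma_i(t)).$$
The internal input $w_i$ is a function of the other subsystems' states. The noises are independent across subsystems and time. The objective is $\varphi=\varphi_1\wedge\dots\wedge\varphi_N$, where $\varphi_i$ is a property of $x_i(0),\dots,x_i(T)$ recognized by a deterministic automaton. Co-safe temporal logic formulae with a time horizon are examples.

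Let $q_i(t)$ be the automaton state after reading the label of $x_i(t)$, and put $z_i=(x_i,q_i)$. Then $\varphi_i$ is a condition on $z_i(T)$, which leads to the following model.

**Definition 2.1 (Network).** A network consists of Borel spaces $Z_i$, finite nonempty input sets $U_i$, Borel target sets $F_i\subseteq Z_i$, an initial state $z^0\in Z=\prod_iZ_i$, and Borel kernels $P_i(\cdot\mid z,u_i)$ on $Z_i$. Its transition law is $P(\cdot\mid z,u)=\bigotimes_iP_i(\cdot\mid z,u_i)$. Its objective $\varphi$ is the event $z(T)\in F=\prod_iF_i$. Kernels and input sets may depend on time, which we omit from the notation.

The centralized value functions are
$$V_T=\mathbf 1_F,\qquad Q_t(z,u)=\int V_{t+1}\,dP(\cdot\mid z,u),\qquad V_t(z)=\max_uQ_t(z,u).$$
The number $p^*=V_0(z^0)$ is the largest satisfaction probability of any policy with access to the full history. A Markov policy is *greedy* if it attains each maximum above. We write $\mathbb P_\rho(\varphi)$ for the satisfaction probability of a policy $\rho$.

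When $\varphi_i$ requires $x_i$ to remain in a bounded set, we may merge the complement into one absorbing state. The neighbors read this state as a fixed point of the bounded set. No satisfaction probability changes.

### 2.2. Stochastic Games on Blocks

For a *block* $B\subseteq[N]$, the controller chooses the inputs $u_B$. An adversary then chooses the states $w$ of the subsystems outside $B$. The values of this game are $v_{B,T}=\prod_{i\in B}\mathbf 1_{F_i}$ and
$$v_{B,t}(z_B)=\max_{u_B}\ \inf_{w}\int v_{B,t+1}\ d\bigotimes_{i\in B}P_i(\cdot\mid (z_B,w),u_i).\tag{3}$$
For a Borel Markov policy $\rho$ of the block, define $v^\rho_{B,t}$ in the same way with $u_B=\rho_t(z_B)$. These functions are lower semianalytic, so the integrals exist [BS78, Ch. 7]. The *certificate* of a partition $\Pi$ of $[N]$ is
$$\underline p(\Pi)=\prod_{B\in\Pi}v_{B,0}(z^0_B).$$
Singleton blocks give the games of [LPK+22], and the next statement is their product bound.

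**Proposition 2.2.** *If $\rho$ is composed of Borel Markov policies for the blocks of $\Pi$, then $\mathbb P_\rho(\varphi)\ge\prod_Bv^\rho_{B,0}(z_B^0)$. The maximizers in (3) achieve at least $\underline p(\Pi)$. In particular, $\underline p(\Pi)\le p^*$.*

*Proof.* Take $w$ to be the actual state outside each block. Since $P$ is a product measure, $\prod_Bv^\rho_{B,t}(z_B(t))$ is a submartingale, and its final value is $\mathbf 1_\varphi$. The same holds for $v$ under the maximizers. ∎

### 2.3. Bounded Coupling

For probability measures $\mu$ and $\nu$, let
$$d(\mu,\nu)=\inf\{\theta\ge0:\ e^{-\theta}\nu\le\mu\le e^{\theta}\nu\}.$$
This distance is symmetric and satisfies the triangle inequality.

**Assumption 2.3 (Coupling at most $A$).** There is a nonnegative matrix $a=(a_{ij})$, with zero diagonal and row sums at most $A$, such that
$$d\big(P_i(\cdot\mid z,u_i),P_i(\cdot\mid y,u_i)\big)\le\sum_{j:\,z_j\ne y_j}a_{ij}\qquad\text{whenever }z_i=y_i.$$

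The dependence of $P_i$ on its own state and input is unrestricted. Local failure probabilities may be arbitrarily small, and the interconnection graph may be dense.

For example, let $x_i(t+1)=f_i(x(t),u_i(t))+\varsigma_i(t)$, where the noise has an $\ell$-Lipschitz log-density. Laplace, logistic and Student noises have this property. If changing $x_j$ moves $f_i$ by at most $b_{ij}$, we can take $a_{ij}=\ell b_{ij}$. Adjoining the automaton and merging unsafe states apply the same map to both measures, so they do not increase $d$. Gaussian noise is treated in Sections 5 and 6.

## 3. Problem Definition and Optimality Bounds

**Problem 3.1 (Near-Optimal Compositional Synthesis).** Given $\varepsilon>0$ and a network with unknown kernels and coupling at most $A$, learn block policies whose composition satisfies $\varphi$ with probability at least $p^*-\varepsilon$. The block size and the accuracy required of the local abstractions must not depend on $N$.

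### 3.1. Sensitivity of the Optimal Satisfaction Probability

Quantizing a subsystem and giving its internal inputs to an adversary both perturb its kernel. The following notion covers the two operations.

For $\gamma\in[0,\infty)^N$, call universally measurable functions $W_0,\dots,W_T:Z\to[0,1]$ a *$\gamma$-perturbed value* if $W_T=\mathbf 1_F$ and, for all $t<T$, $z$ and $u$,
$$W_t(z)\ge\inf\Big\{\int W_{t+1}\,d\bigotimes_i\mu_i\ :\ d\big(\mu_i,P_i(\cdot\mid z,u_i)\big)\le\gamma_i\text{ for all }i\Big\}.\tag{4}$$

**Theorem 3.2.** *Let the network have coupling at most $A$, let $p^*>0$, and fix $\Gamma\ge0$. There are weights $c_1,\dots,c_N\ge0$ with*
$$\sum_{i=1}^Nc_i\le C(A,\Gamma,T)\log\frac1{p^*},\qquad C(A,\Gamma,T)=8T\,e^{(6A+2\Gamma)T},$$
*such that, for every $\gamma\in[0,\Gamma]^N$, every $\gamma$-perturbed value satisfies*
$$W_0(z^0)\ge p^*\exp\Big(-\sum_{i=1}^Nc_i\gamma_i\Big).$$

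In the proof, the perturbed network follows an optimally controlled copy of the unperturbed one. A subsystem that separates from its copy switches to a policy that serves only its own objective. The cost of this switch is proportional to that subsystem's own risk. These risks sum to $O(\log(1/p^*))$, however many subsystems there are.

**Lemma 3.3.** *Let $d(\mu,\nu)\le\theta$.*

*(i) If $0\le h\le1$ is measurable and $M\ge1$, then $\mu(h^M)\ge\nu(h)^{Me^{2\theta}}$.*

*(ii) There is a probability measure $\lambda$ with $\mu=e^{-2\theta}\nu+(1-e^{-2\theta})\lambda$ and $d(\lambda,\nu)\le\theta+\log2$.*

*Proof.* (i) We may assume $\nu(h)>0$. By Bernoulli's inequality,
$$\frac1{\mu(h)}=1+\frac{\mu(1-h)}{\mu(h)}\le1+e^{2\theta}\frac{\nu(1-h)}{\nu(h)}\le\nu(h)^{-e^{2\theta}}.$$
Now use $\mu(h^M)\ge\mu(h)^M$.

(ii) If $\theta=0$, take $\lambda=\nu$. Otherwise the identity defines $\lambda$, and
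$$\frac1{1+e^\theta}=\frac{e^{-\theta}-e^{-2\theta}}{1-e^{-2\theta}}\le\frac{d\lambda}{d\nu}\le\frac{e^{\theta}-e^{-2\theta}}{1-e^{-2\theta}}\le1+e^\theta.\qquad∎$$

*Proof of Theorem 3.2.* Put
$$\Theta=A+\Gamma,\qquad M_t=e^{2\Theta(T-t)},\qquad K=4e^{2A}M_0.$$

*Step 1: local reference values.* Let $P_i^\circ(\cdot\mid z_i,u_i)$ be the kernel of subsystem $i$ with all other states frozen at their initial values. It is within distance $A$ of $P_i(\cdot\mid z,u_i)$. Define
$$g_{i,T}=\mathbf 1_{F_i},\qquad r_{i,t}(z_i,u_i)=\int g_{i,t+1}\,dP_i^\circ(\cdot\mid z_i,u_i),\qquad g_{i,t}=\max_{u_i}r_{i,t}.$$
We claim that
$$Q_t(z,u)^{e^{2A(T-t)}}\le\prod_ir_{i,t}(z_i,u_i),\qquad V_t(z)^{e^{2A(T-t)}}\le\prod_ig_{i,t}(z_i).\tag{5}$$
The second inequality holds at time $T$, and at earlier times it follows from the first. If it holds at time $t+1$, Jensen's inequality and Lemma 3.3(i) give
$$Q_t(z,u)^{e^{2A(T-t-1)}}\le\prod_i\int g_{i,t+1}\,dP_i(\cdot\mid z,u_i)\le\prod_ir_{i,t}(z_i,u_i)^{e^{-2A}}.$$
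This proves (5).

*Step 2: the total risk.* Fix a Borel greedy policy $\rho^*$, and let $z(t)$ be the unperturbed process under it. Put
$$r^*_{i,t}(z)=r_{i,t}(z_i,\rho^*_{t,i}(z)),\qquad m_{t,i}=\mathbb E\big[-\log r^*_{i,t}(z(t))\ \big|\ \varphi\big]\ge0.$$
Since $\mathbb P(\varphi\mid z(t))=V_t(z(t))$, we have
$$\mathbb E\big[1/V_t(z(t))\ \big|\ \varphi\big]=\mathbb P\big(V_t(z(t))>0\big)/p^*\le1/p^*.$$
By (5) and Jensen's inequality,
$$\sum_im_{t,i}\le e^{2AT}\,\mathbb E\big[-\log V_t(z(t))\ \big|\ \varphi\big]\le e^{2AT}\log\frac1{p^*}.\tag{6}$$

*Step 3: the comparison.* For $D\subseteq[N]$, let
$$\theta_i(D)=\gamma_i+\sum_{j\in D}a_{ij}\le\Theta.$$
Define an increasing Markov chain of sets, independent of $z(\cdot)$, as follows. Start from $D_0=\emptyset$. Given $D_t$, add each $i\notin D_t$ independently with probability $1-e^{-2\theta_i(D_t)}$. The set $D_t$ represents the subsystems that have separated from their copies. Let
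$$H_t(z,D)=\mathbb E\Big[\mathbf 1_\varphi\prod_{s=t}^{T-1}\ \prod_{i\in D_{s+1}\setminus D_s}r^*_{i,s}(z(s))^K\ \Big|\ z(t)=z,\ D_t=D\Big].$$
We prove by backward induction that
$$W_t(y)\ge H_t(z,D)\prod_{j\in D}g_{j,t}(y_j)^{M_t}\qquad\text{whenever }y_i=z_i\text{ for all }i\notin D.\tag{7}$$
At time $T$ this reads $\mathbf 1_F(y)\ge\mathbf 1_F(z)\prod_{j\in D}\mathbf 1_{F_j}(y_j)$, which is true.

Let $t<T$. For $i\notin D$, choose $u_i=\rho^*_{t,i}(z)$. For $j\in D$, choose $u_j$ maximizing $r_{j,t}(y_j,\cdot)$. Let $(\mu_i)$ be any measures allowed in (4) at $(y,u)$. For every $i\in[N]$, put $\nu_i=P_i(\cdot\mid z,\rho^*_{t,i}(z))$.

For $i\notin D$, Assumption 2.3 gives $d(\mu_i,\nu_i)\le\theta_i(D)$. Decompose $\mu_i$ by Lemma 3.3(ii) with $\theta=\theta_i(D)$, and call the remainder $\lambda_i$. Expanding the product yields
$$\bigotimes_i\mu_i=\mathbb E_{D'}\Big[\bigotimes_{i\notin D'}\nu_i\otimes\bigotimes_{i\in D'\setminus D}\lambda_i\otimes\bigotimes_{j\in D}\mu_j\Big],$$
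where $D'$ has the law of $D_{t+1}$ given $D_t=D$.

Fix $D'$. In (7) at time $t+1$, the coordinates of $z$ in $D'$ are arbitrary, so we may average them over $\bigotimes_{j\in D'}\nu_j$. Integrating the result against the measure above gives
$$\int W_{t+1}\,d\bigotimes_i\mu_i\ge\mathbb E_{D'}\Big[\Big(\int H_{t+1}(\cdot,D')\,d\bigotimes_i\nu_i\Big)\prod_{i\in D'\setminus D}\lambda_i\big(g_{i,t+1}^{M_{t+1}}\big)\prod_{j\in D}\mu_j\big(g_{j,t+1}^{M_{t+1}}\big)\Big].\tag{8}$$

For $j\in D$, the measure $\mu_j$ is within distance $\Theta$ of $P_j^\circ(\cdot\mid y_j,u_j)$. For $i\notin D$, the measure $\lambda_i$ is within distance $\Theta+\log2+A$ of $P^\circ_i(\cdot\mid z_i,u_i)$. Lemma 3.3(i) therefore gives
$$\mu_j\big(g_{j,t+1}^{M_{t+1}}\big)\ge g_{j,t}(y_j)^{M_t},\qquad \lambda_i\big(g_{i,t+1}^{M_{t+1}}\big)\ge r^*_{i,t}(z)^{4e^{2A}M_t}\ge r^*_{i,t}(z)^K.$$
By the Markov property, the right side of (8) is at least the right side of (7). Taking the infimum over $(\mu_i)$ proves (7).

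*Step 4: the expected cost of separations.* Let $\vartheta_{t,i}=\mathbb E\,\theta_i(D_t)$. Then $\vartheta_0=\gamma$ and
$$\mathbb P(i\in D_{t+1}\setminus D_t)\le2\vartheta_{t,i}.$$
Hence $\vartheta_{t+1}\le(I+2a)\vartheta_t$ componentwise, and so $\vartheta_t\le(I+2a)^t\gamma$.

Apply (7) with $t=0$ and $D=\emptyset$. The chain $(D_t)$ remains independent of $z(\cdot)$ after conditioning on $\varphi$. Jensen's inequality under this conditioning gives
$$W_0(z^0)\ge H_0(z^0,\emptyset)\ge p^*\exp\Big(-2K\sum_{t<T}m_t^\top(I+2a)^t\gamma\Big).$$
Set $c^\top=2K\sum_{t<T}m_t^\top(I+2a)^t$. This vector does not depend on $\gamma$. The row sums of $(I+2a)^t$ are at most $e^{2A(T-1)}$, so (6) yields
$$\sum_ic_i\le2KT\,e^{2A(T-1)}e^{2AT}\log\frac1{p^*}=C(A,\Gamma,T)\log\frac1{p^*}.\qquad∎$$

### 3.2. Abstraction Error

**Theorem 3.4.** *Let two networks differ only in their kernels $P_i$ and $\hat P_i$, and let both have coupling at most $A$. Suppose that $d(P_i(\cdot\mid z,u_i),\hat P_i(\cdot\mid z,u_i))\le\gamma$ for all $i,z,u_i$. Put $\varepsilon=\gamma\,C(A,\gamma,T)$. Then*
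$$\hat p^*\ge(p^*)^{1+\varepsilon},\qquad p^*\ge(\hat p^*)^{1+\varepsilon},\qquad|p^*-\hat p^*|\le\varepsilon/e.$$
*Moreover, every Borel greedy policy $\hat\rho$ of the second network, when applied to the first, satisfies*
$$1-\mathbb P_{\hat\rho}(\varphi)\le(1+\varepsilon)^{2T}(1-p^*).$$

*Proof.* The value functions of each network are a $(\gamma,\dots,\gamma)$-perturbed value of the other. Theorem 3.2 and (2) give the first three inequalities.

Apply the same argument from time $t$ and state $z$, with the input sets at time $t$ restricted to $\{u_i\}$. By (2), $1-Q_t(z,u)$ and $1-\hat Q_t(z,u)$ are within a factor $1+\varepsilon$ of each other. Hence
$$1-Q_t(z,\hat\rho_t(z))\le(1+\varepsilon)(1-\hat V_t(z))\le(1+\varepsilon)^2(1-V_t(z)).$$
Under $\hat\rho$, the quantity $\mathbb E[1-V_t(z(t))]$ thus grows by a factor of at most $(1+\varepsilon)^2$ per step. It starts at $1-p^*$ and ends at $1-\mathbb P_{\hat\rho}(\varphi)$. ∎

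A *quantizer* splits each $Z_i$ into finitely many Borel cells, with $F_i$ a union of cells. It maps $z_i$ to a representative $[z_i]$ of its cell, and we write $[z]=([z_1],\dots,[z_N])$. It has *accuracy* $\gamma$ if
$$d\big(P_i(\cdot\mid z,u_i),P_i(\cdot\mid[z],u_i)\big)\le\gamma\qquad\text{for all }i,z,u_i.$$
The kernels $P_i(\cdot\mid[z],u_i)$ satisfy Assumption 2.3 with the same matrix $a$ and induce a finite MDP. Theorem 3.4 therefore applies to this abstraction.

In the example of Section 2.3, suppose that the safe sets are bounded and that $f_i$ is $\mathscr H$-Lipschitz in the maximum norm. A grid of width $\delta$ that keeps the automaton states has accuracy $\ell\mathscr H\delta$. The same grid width thus serves networks of every size.

**Remark 3.5.** Theorem 3.4 cannot be obtained by bounding the error separately for every policy. Take uncoupled subsystems that each draw a nearly fair bit. A centralized policy may deliberately fail whenever fewer than half of the bits are $1$. A perturbation of size $O(N^{-1/2})$ changes its satisfaction probability by a constant. The stability established above belongs to optimal values and greedy policies.

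### 3.3. Compositional Controller Synthesis

For a partition $\Pi$, let $\kappa_i(\Pi)$ be the sum of $a_{ij}$ over all $j$ outside the block of $i$.

**Definition 3.6.** An *$(L,\eta)$-cover* is a finite list $\mathcal C$ of partitions into blocks of size at most $L$ such that, for every $i$, the average of $\kappa_i(\Pi)$ over $\Pi\in\mathcal C$ is at most $\eta$.

Each of the following covers has $J$ partitions, where $J$ is arbitrary.

- *Rings with nearest-neighbor coupling.* Number the edges consecutively and delete one residue class modulo $J$. Each edge is deleted once, so this is a $(2J,A/J)$-cover.
- *Trees of degree at most $\Delta$, with $\Delta\ge2$ and nearest-neighbor coupling.* Delete the edges whose depth lies in one residue class. This is a $(\Delta^{J},A/J)$-cover.
- *Subsets of $\mathbb Z^k$ with $\sum_ja_{ij}\|i-j\|_1\le A_1$ for all $i$.* Use the $J$ diagonal shifts of the tiling by cubes of side $J$. At most $\|i-j\|_1$ shifts separate $i$ from $j$, so this is a $(J^k,A_1/J)$-cover.

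**Theorem 3.7.** *If the network has coupling at most $A$ and $\mathcal C$ is an $(L,\eta)$-cover, then*
$$(p^*)^{1+\varepsilon}\le\max_{\Pi\in\mathcal C}\underline p(\Pi)\le p^*,\qquad\varepsilon=8Te^{8AT}\eta.$$
*On the three families above, every $\varepsilon>0$ is therefore attained with a block size independent of $N$.*

*Proof.* The upper bound is Proposition 2.2. For the lower bound, assume $p^*>0$, fix $\Pi$, and put $W_t(z)=\prod_{B\in\Pi}v_{B,t}(z_B)$. For every $u$, (3) gives
$$W_t(z)\ge\inf_{(w^B)_{B\in\Pi}}\int W_{t+1}\ d\bigotimes_{B\in\Pi}\bigotimes_{i\in B}P_i(\cdot\mid(z_B,w^B),u_i).$$
The $i$-th factor is within distance $\kappa_i(\Pi)\le A$ of $P_i(\cdot\mid z,u_i)$. Hence $W$ is a $\kappa(\Pi)$-perturbed value. Theorem 3.2 with $\Gamma=A$ yields
$$\log\underline p(\Pi)\ge\log p^*-\sum_ic_i\kappa_i(\Pi).$$
The weights do not depend on $\Pi$, so the average of the right side over $\mathcal C$ is at least $(1+\varepsilon)\log p^*$. ∎

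**Remark 3.8.** The controllers in Theorem 3.7 communicate within blocks. The theorem also covers fully decentralized policies $u_i=\rho_{i,t}(z_i)$. Fixing such a Borel policy produces a network with singleton input sets and the same coupling, so
$$\max_{\Pi\in\mathcal C}\prod_{B\in\Pi}v^\rho_{B,0}(z^0_B)\ge\mathbb P_\rho(\varphi)^{1+\varepsilon}.$$
Optimizing fully decentralized policies block by block is therefore near-optimal within that class.

## 4. Compositional Reinforcement Learning

We now solve Problem 3.1 for networks that admit suitable covers and quantizers. The learner is given the interconnection graph, a cover and a quantizer. It can draw an independent transition of any subsystem from any choice of representative states and input. It does not know the kernels.

**Theorem 4.1.** *Let $\varepsilon,\beta\in(0,1)$. Suppose that:*

- *the coupling is at most $A$, each kernel depends on at most $\Delta$ other subsystems, and $|U_i|\le n_u$;*
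- *$\mathcal C$ is an $(L,\eta)$-cover with $J$ partitions and $8Te^{8AT}\eta\le\varepsilon$;*
- *the quantizer has at most $n_z$ cells per subsystem and accuracy $\varepsilon/(32LT)$.*

*Put*
$$\alpha=\frac{\varepsilon}{32T},\qquad S=JNT\,n_z^{L(\Delta+1)}n_u^L,\qquad n=\Big\lceil\frac{10N}{\alpha^2}\log\frac{2S}\beta\Big\rceil.$$
*The algorithm below uses at most $LSn$ subsystem transitions. With probability at least $1-\beta$, it returns block policies $\hat\rho$ and a number $\hat p$ such that*
$$\mathbb P_{\hat\rho}(\varphi)\ge\hat p-\varepsilon/4\ge p^*-\varepsilon.$$
*With all parameters other than $N$ fixed, it stores $O(N)$ values and uses $O(N^2\log N)$ samples and arithmetic operations.*

### 4.1. Phased Minimax Q-Learning

For every block $B$ of every partition in $\mathcal C$, set $\hat v_{B,T}=v_{B,T}$. Then perform the following steps for $t=T-1,\dots,0$.

1. For every representative block state $s$, input $u_B$, and representative state $w$ of the outside neighbors, draw $n$ fresh successors $z'$ of the block. Let $\hat Q_{B,t}(s,u_B,w)$ be the average of $\hat v_{B,t+1}([z'])$. This is the Q-learning update with step sizes $1,\frac12,\dots,\frac1n$.
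2. Set $\hat v_{B,t}(s)=\max_{u_B}\min_w\hat Q_{B,t}(s,u_B,w)$.

Select the partition that maximizes $\prod_B\hat v_{B,0}([z_B^0])$, and call this product $\hat p$. In each of its blocks, $\hat\rho$ plays the maximizing input at $[z_B]$.

### 4.2. Proof of Theorem 4.1

For a quantity $h\in[0,1]$, write $h^\sharp=1-h+1/N$. We track multiplicative errors in $h^\sharp$.

*Sampling error.* Consider one table entry and condition on the earlier phases. Then $1-\hat Q$ is an average of $n$ independent variables in $[0,1]$. Let $y$ be their mean, which also bounds their variance. Put $\tau=\alpha(y+1/N)/2$, so that $y\le2\tau/\alpha$. Bernstein's inequality bounds the probability of a deviation larger than $\tau$ by
$$2\exp\Big(-\frac{n\tau^2}{2y+2\tau/3}\Big)\le2e^{-n\alpha\tau/5}\le2e^{-n\alpha^2/(10N)}\le\frac\beta S.$$
There are at most $S$ entries. With probability at least $1-\beta$, every $\hat Q^\sharp$ is therefore within a factor $e^\alpha$ of its conditional mean. Assume that this event occurs.

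*Error within a block.* We claim that $v_{B,t}(z_B)^\sharp$ and $v^{\hat\rho}_{B,t}(z_B)^\sharp$ are both within a factor $e^{2\alpha(T-t)}$ of $\hat v_{B,t}([z_B])^\sharp$. At time $T$ they are equal.

For the induction step, apply $\sharp$ to the integral in (3). Replacing the integrand by $\hat v_{B,t+1}([\cdot])^\sharp$ costs a factor $e^{2\alpha(T-t-1)}$. Quantizing $(z_B,w)$ costs a factor $e^\alpha$, because the block has at most $L$ kernels, each of accuracy $\alpha/L$. Sampling costs another factor $e^\alpha$. Optimizing over $w$, and then optimizing or fixing $u_B$, preserves the comparison. This proves the claim.

*Error in the product.* Put $\zeta=e^{2\alpha T}-1\le\varepsilon/8$. Suppose that $y_B,y'_B\in[0,1]$ satisfy $y_B'\le y_B+\zeta(y_B+1/N)$ for all blocks of a partition. After replacing $y'_B$ by $\max(y_B,y'_B)$, telescoping gives
$$\prod_B(1-y_B)-\prod_B(1-y'_B)\le\zeta\sum_B\Big(y_B+\frac1N\Big)\prod_{B'\ne B}(1-y_{B'})\le2\zeta.\tag{9}$$
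The last step holds because $\sum_By_B\prod_{B'\ne B}(1-y_{B'})$ is the probability that exactly one of several independent events occurs.

By the claim, (9) and Proposition 2.2, we have $\mathbb P_{\hat\rho}(\varphi)\ge\hat p-\varepsilon/4$. By the claim, (9), Theorem 3.7 and (2),
$$\hat p\ge\max_{\Pi\in\mathcal C}\underline p(\Pi)-\varepsilon/4\ge p^*-\varepsilon/e-\varepsilon/4.$$
Since $1/e+1/2<1$, the theorem follows. ∎

**Remark 4.2.** To keep $p^*$ away from zero as $N$ grows, one may have to widen the safety margins. If $n_z$ grows polylogarithmically, the sample bound remains $N^2\operatorname{polylog}N$.

**Remark 4.3.** Order $N^2$ samples are necessary. Take $T=1$ and $N$ uncoupled subsystems with two inputs each. One input, chosen independently and uniformly, fails with probability $1/N$, and the other never fails. Thus $p^*=1$.

Suppose that a learner draws at most $N^2/100$ samples. With probability at least $0.9$, it sees at most $N/10$ failures. At least $0.8N$ subsystems then have no observed failure and at most $N/10$ samples. For each of these, either input is the faulty one with posterior probability at least $0.9/1.9>0.47$, independently of the others. With probability $0.9-o(1)$, the learner therefore selects at least $N/3$ faulty inputs. The resulting satisfaction probability is at most $e^{-1/3}$.

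## 5. Gaussian Noise and Lower Bounds

A *Gaussian network with interaction bound $\bar b$* has scalar states and dynamics
$$x_i(t+1)=f_i(x(t),u_i(t))+\varsigma_i(t),\qquad\varsigma_i(t)\sim\mathcal N(0,1).$$
Changing $x_j$, for $j\ne i$, changes $f_i$ by at most $b_{ij}$, where $\sum_{j\ne i}b_{ij}\le\bar b$. The drifts may depend on time. Gaussian likelihood ratios are unbounded, so Assumption 2.3 generally fails. The next two theorems determine the resulting dependence on $N$, up to constants in the exponent.

**Theorem 5.1.** *Consider Gaussian networks with $N\ge2$ and interaction bound $\bar b$. Put*
$$R=\sqrt{2\log(N^2T)},\qquad C_N=8TR\,e^{(8\bar b+2)RT}=\exp\big(O_{\bar b,T}(\sqrt{\log N})\big).$$

*(i) If two such networks differ only in their drifts, by at most $\delta\le1$, then $|p^*-\hat p^*|\le C_N\delta+2/N$.*

*(ii) If $\mathcal C$ is an $(L,\eta)$-cover for the matrix $(b_{ij})$, then $\max_{\Pi\in\mathcal C}\underline p(\Pi)\ge p^*-C_N\eta-2/N$.*

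*Proof.* Let $h(x)=x^2/2$ for $|x|\le R$, and $h(x)=R|x|-R^2/2$ otherwise. The function $e^{-h}$ dominates $e^{-x^2/2}$, with excess mass at most $2e^{-R^2/2}/R$. The density proportional to $e^{-h}$ is therefore within total variation distance $e^{-R^2/2}=1/(N^2T)$ of the Gaussian.

Replace the noise by this density. The value of a block $B$ changes by at most $|B|/N^2$. Hence $p^*$ and every certificate change by at most $1/N$. The new log-density is $R$-Lipschitz, so Assumption 2.3 holds with $a_{ij}=Rb_{ij}$. Now apply Theorem 3.4 with $\gamma=R\delta$, or Theorem 3.7 with $R\eta$ in place of $\eta$, and use (2). ∎

Consider two networks $\Sigma^+$ and $\Sigma^-$ on a line, in which subsystem $i$ reads only subsystem $i-1$. Call them an *$m$-hard pair* if they differ only in their kernels and

- $p^*\ge0.9$ in $\Sigma^+$, while $p^*\le0.4$ in $\Sigma^-$;
- in $\Sigma^+$, every partition into blocks of size less than $m$ has $\underline p(\Pi)\le0.4$.

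**Theorem 5.2.** *There are $m$-hard pairs, with input sets of size $O(m)$, in each of the following cases.*

*(i) The states are finite, $T=3$, $m=N\ge100$, and the coupling is unbounded. The kernels of the two networks are within distance $30/\sqrt m$.*

*(ii) The states are finite, the coupling is at most $A$ with $A\ge1$, and $T\ge3$. Here $m=\lfloor e^{A(T-2)}/100\rfloor$ is assumed to be at least $100$, and $N$ is arbitrarily large. The kernels are within distance $30/\sqrt m$.*

*(iii) The networks are Gaussian, with $\bar b=1$, $T=3$ and $1$-Lipschitz drifts that differ by at most $20/\sqrt m$. Here $m=\exp\big((1+o(1))\sqrt{2\log N}\big)$ along a sequence $N\to\infty$.*

The proof is in the Appendix. Part (i) shows that Assumption 2.3 cannot be dropped. Part (ii) shows that the constants in Theorems 3.2, 3.4 and 3.7 must be $e^{\Omega(AT)}$ in this range of parameters. Part (iii) matches Theorem 5.1.

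## 6. Case Study: Safety over Long Horizons

For contractive safety problems, the dependence on $T$ disappears. Consider scalar subsystems $x_i(t+1)=f_i(x(t),u_i(t))+\varsigma_i(t)$ whose noises have positive log-concave densities. Subsystem $i$ starts in a compact interval $X_i$ of length $|X_i|>0$ and must remain there. By the convention of Section 2.1, adversaries choose states in these intervals. We make two assumptions.

- On $\prod_iX_i$, we have $|f_i(x,u_i)-f_i(y,u_i)|\le\sum_jG_{ij}|x_j-y_j|$, where $G$ is nonnegative and has row sums less than $1$.
- With $k_i(m)=-\log\mathbb P(m+\varsigma_i\in X_i)$, the function $\log k_i$ is $\Lambda$-Lipschitz on an interval containing the range of $f_i$.

For a partition $\Pi$, let $\delta_i(\Pi)$ be the sum of $G_{ij}|X_j|$ over all $j$ outside the block of $i$. Put $\sigma(\Pi)=(I-G)^{-1}\delta(\Pi)$.

**Theorem 6.1.** *Under these assumptions, for every $N$, every $T$ and every finite list $\mathcal C$ of partitions,*
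$$\max_{\Pi\in\mathcal C}\underline p(\Pi)\ge(p^*)^{1+\varepsilon},\qquad\varepsilon=\max_i\frac1{|\mathcal C|}\sum_{\Pi\in\mathcal C}\big(e^{\Lambda\sigma_i(\Pi)}-1\big).$$

*Proof.* Let $\pi_{i,m}$ be the law of $m+\varsigma_i$ conditioned to lie in $X_i$. For $m<m'$, log-concavity makes the likelihood ratio monotone, so $\pi_{i,m'}$ stochastically dominates $\pi_{i,m}$. On the other hand, $\varsigma_i$ conditioned on $X_i-m'$ is stochastically smaller than $\varsigma_i$ conditioned on $X_i-m$. The quantile coupling of $\pi_{i,m}$ and $\pi_{i,m'}$ therefore moves points by at most $m'-m$.

Run a greedy policy $\rho^*$ on the chain $\tilde x(t)$ whose transitions are these conditioned laws. Put
$$Y_{i,t}=\sum_{s=t}^{T-1}k_i\big(f_i(\tilde x(s),\rho^*_{s,i}(\tilde x(s)))\big),\qquad Y=\sum_iY_{i,0}.$$
Then $p^*=\mathbb E\,e^{-Y}$. Fix $\Pi$. We claim that, whenever $x,y\in\prod_iX_i$ satisfy $|y_i-x_i|\le\sigma_i$ for all $i$,
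$$\prod_{B\in\Pi}v_{B,t}(y_B)\ge\mathbb E\Big[\exp\Big(-\sum_ie^{\Lambda\sigma_i}Y_{i,t}\Big)\ \Big|\ \tilde x(t)=x\Big].\tag{10}$$
At time $T$, both sides equal $1$. For $t<T$, play $u=\rho_t^*(x)$. Whatever the adversaries choose, the drift of subsystem $i$ differs from $f_i(x,u_i)$ by at most $(G\sigma+\delta)_i=\sigma_i$. Its value of $k_i$ is thus larger by a factor of at most $e^{\Lambda\sigma_i}$. Conditioned on staying safe, the two successors can be coupled within $\sigma_i$ in each coordinate. This proves (10) by induction.

Let $\mathbb E'$ be expectation under the density $e^{-Y}/p^*$, and put $c_i=\mathbb E'Y_{i,0}$. Jensen's inequality gives $\sum_ic_i\le\log\mathbb E'e^Y=\log(1/p^*)$. Applied to (10), it also gives
$$\log\underline p(\Pi)\ge\log p^*-\sum_ic_i\big(e^{\Lambda\sigma_i(\Pi)}-1\big).$$
Averaging over $\mathcal C$ completes the proof. ∎

**Room Temperature Network.** The ring of rooms in [LPK+22] has $X_i=[17,18]$, inputs between $1.1542$ and $1.1958$, and drift
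$$f_i=(0.598-0.5u_i)x_i+15u_i+0.001(x_{i-1}+x_{i+1})-0.4.$$
We take its noise to be Gaussian with standard deviation $0.1$. The drift lies in $[17.3,17.6]$, and the row sums of $G$ are below $0.023$.

Let $h(m)$ be the exit probability at drift $m$. Let $s\in[3,5]$ be the distance from $m$ to the nearer endpoint, in standard deviations. Then $h<0.003$, and the Mills ratio bound gives $|h'|/h\le10(s+1/s)\le52$. Since $k_i\ge h$,
$$|(\log k_i)'|\le\frac{|h'|}{h(1-h)}<53.$$
For every partition, $\sigma_i\le0.002/0.977$, and so $e^{53\sigma_i}-1<0.12$. For singleton blocks, Theorem 6.1 gives
$$\prod_{i=1}^Nv_{\{i\},0}\ge(p^*)^{1.12}\qquad\text{for all }N\text{ and }T.$$
By (2), the exact single-room max–min controllers fail at most $1.12$ times as often as the best centralized controller. For the ring cover with $J$ partitions, the average of $\sigma_i$ is at most $0.002/(0.977J)$. Convexity of the exponential then improves the exponent to $1+0.12/J$.

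## 7. Conclusion

Under bounded coupling, the losses from quantization and from adversarial neighbors scale with $\log(1/p^*)$ and not with the number of subsystems. This gives size-independent abstraction bounds on every topology. On rings, lattices and bounded-degree trees, it makes the product of game values complete with blocks of bounded size, and it yields a near-optimal learning algorithm. The general constants are large: they are exponential in $AT$, and the tables are exponential in the block size. Theorem 5.2 shows that the first dependence is unavoidable, while Theorem 6.1 removes the horizon for a class of contractive safety problems.

## 8. Appendix

### 8.1. Proof of Theorem 5.2

**The common construction.** Split a line of $N=nm$ subsystems into $n$ consecutive groups of size $m\ge100$.

1. In the first step, subsystem $i$ draws a bit $\xi_i$. It equals $1$ with probability $\frac12\pm3/\sqrt m$ in $\Sigma^\pm$.
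2. In the second step, the controller writes a number $s_i\in\{0,\dots,m\}$ into subsystem $i$. The subsystem is *consistent* if $s_i=s_{i-1}+\xi_i$. The first member of a group reads $s_{i-1}$ as $0$. The last member must also satisfy $s_i\ge m/2$.
3. Afterwards, the subsystems violate their objectives independently. The probability is $1/n$ for an inconsistent subsystem and $q\le1/(100N)$ for a consistent one.

The two kernels differ only in the first step, where their distance is
$$\log\frac{1+6/\sqrt m}{1-6/\sqrt m}\le\frac{30}{\sqrt m}.$$

Call a group *bad* if fewer than half of its bits are $1$. A bad group contains an inconsistent subsystem, whatever the controller writes. By Hoeffding's inequality, a group is bad with probability at most $e^{-18}<0.001$ in $\Sigma^+$, and with probability at least $0.999$ in $\Sigma^-$.

In $\Sigma^+$, write the true partial sums. Only the last members of bad groups are then inconsistent, so the failure probability is at most $Nq+0.001\le0.011$. In $\Sigma^-$, every policy succeeds with probability at most $(1-0.999/n)^n<0.37$.

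If all blocks have size less than $m$, every group has consecutive members $i-1$ and $i$ in different blocks. The adversary of the block of $i$ can supply a value $s_{i-1}$ that makes $i$ inconsistent. These choices do not conflict, because only $i$ reads subsystem $i-1$. Hence $\underline p(\Pi)\le(1-1/n)^n<0.37$.

**Part (i).** Take $n=1$ and $q=0$.

**Part (ii).** Take $n\ge2^{T-2}$ and put $h=n^{-1/(T-2)}\le\frac12$. In each of the last $T-2$ steps, every subsystem tosses a coin. Heads has probability $h$ if the subsystem is currently inconsistent, and $e^{-A}h$ otherwise. The objective is violated if all tosses are heads. Then $q=e^{-A(T-2)}/n\le1/(100N)$. A neighbor changes the probability of heads by a factor of at most $e^A$, and that of tails by a factor of at most $2\le e^A$. The coupling is therefore at most $A$.

**Part (iii).** Let $\bar\Phi$ be the standard Gaussian tail. Define $r$ by $\bar\Phi(r)=1/n$, and put $m=\lfloor e^r/100\rfloor$. As $n\to\infty$, we have $r\sim\sqrt{2\log n}\sim\sqrt{2\log N}$. We implement the three steps as follows.

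1. The first drift is $\pm10/\sqrt m$, and $\xi_i=\mathbf 1\{x_i(1)>0\}$. The resulting bias is at least $3/\sqrt m$, which is all the estimates above require.
2. The second drift is $Nu_i$, where $u_i\in\{0,\dots,2m+1\}$ encodes $2s_i+\xi_i$. The objective requires the integer nearest to $x_i(2)/N$ to have parity $\xi_i$.
3. The third drift is a function of $(x_{i-1},x_i)$ with values in $[0,1]$. When both arguments are within $N/4$ of code points $Nu$, it equals $0$ if the decoded values are consistent and $1$ otherwise. These regions are at distance at least $N/2\ge1$ from one another, so the function has a $1$-Lipschitz extension with values in $[0,1]$. The objective also requires $x_i(3)\le r+1$.

An inconsistent subsystem fails the last requirement with probability $\bar\Phi(r)=1/n$. A consistent one fails it with probability
$$q=\bar\Phi(r+1)\le e^{-r}\bar\Phi(r)\le\frac1{100N}.$$
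The probabilities of decoding errors sum to at most $2N\bar\Phi(N/4)=o(1)$. They change the three bounds of the common construction by $o(1)$, so the pair is $m$-hard for all large $n$. ∎
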